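# Trading Noise for Bias in VAE: An Exchange Rate and a Phase Transition of the Decomposed Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The reconstruction error of a variational autoencoder (VAE) consists of a bias and a sampling noise. The interpretation of VAE as an isometric embedding treats the bias as negligible, and a decomposed loss has been proposed to suppress it. This paper determines how much rate is needed to turn noise into bias.

We consider the squared error, unrestricted encoders and decoders with at least $n$ latent dimensions, and a bounded, compactly supported density on a smooth manifold of dimension $n\ge2$. At small distortion, making a fraction $b\le 1-1/n$ of the distortion deterministic costs $\frac b2\log n$ nats over Shannon's bound, up to 2 nats.

We also show that the decomposed loss in fact discounts the bias. As $\beta\to0$ and then $n\to\infty$, its optimum has a sharp transition at the weight $n/\log n$. Above this weight, the isometric solution is asymptotically optimal. Below it, nearly optimal models reconstruct almost deterministically. With equal weights and small $\beta$, the isometric solution is suboptimal for every $n\ge2$. For standard Gaussian data, we obtain the corresponding laws at a fixed distortion per dimension.

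## 1 Introduction

VAE (Kingma & Welling, 2014) is trained by balancing a reconstruction error against a rate. Several analyses begin by splitting this error in two.

Rolínek et al. (2019) separated a deterministic part from a stochastic part and derived the orthogonality of the decoder from the latter. However, they hold the deterministic part fixed. Kato et al. (2020) gave the two parts separate weights to obtain an isometric autoencoder. Their derivation assumes that the first part has already vanished.

Nakagawa, Kato and Suzuki (2021), hereafter NKS, named the two parts the *transform loss* and the *coding loss*. They estimated the transform loss in a one-dimensional linear model, found it small, and dropped it to derive an implicit isometric embedding. They also recommend training on the *decomposed loss* to improve isometricity. However, they do not compare their solution with models in which the deterministic part is large.

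Such models exist, since a quantizer has no sampling noise at all. This leads to the question of this paper: **at what price in rate can a VAE exchange noise for bias, and does the decomposed loss make that exchange profitable?**

Our answers are for the squared error and concern global infima over unrestricted encoders and decoders. The data assumptions are given in Section 2.

1. We find the price. At small distortion on an $n$-dimensional manifold, a bias fraction $b\le1-1/n$ costs $\frac b2\log n$ nats, within 2 nats (Theorem 1). The lower bound holds for every stochastic encoder and every prior. To our knowledge, only the endpoints $b=0$ and $b=1$ were known.

2. We apply this to the decomposed loss with weight $\lambda$ on the transform loss.

   (a) Its infimum is that of the ordinary loss with the bias multiplied by $\lambda/(1+\lambda)$ (Lemma 1).

   (b) For $\lambda\ge1$ and $\beta\to0$, we determine this infimum within 2 nats. For large $n$, the bias fraction of nearly optimal models jumps from 0 to 1 as $\lambda$ falls through $n/\log n$ (Theorem 2).

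   (c) For $\lambda\le2.36$ and small $\beta$, the isometric solution is suboptimal in every dimension $n\ge2$ (Proposition 1). An unsquared transform loss removes this effect as $\beta\to0$ (Proposition 2).

3. For standard Gaussian data, we let $n\to\infty$ at a fixed distortion per dimension. The Wiener-filter bias computed by NKS is then the point at which the logarithmic price begins (Theorem 3).

## 2 VAE and the decomposed loss

We use two kinds of data.

- **Manifold data.** The input $x$ has a bounded, compactly supported density $p$ with respect to the volume of a smooth embedded $n$-dimensional submanifold of $\mathbb R^m$, where $n\ge2$.
- **Gaussian data.** $x\sim\mathcal N(0,I_n)$.

In both cases $h=-E\log p(x)$ is finite. Logarithms are natural, and $\varphi_v$ is the density of $\mathcal N(0,vI)$.

A VAE has the prior $\mathcal N(0,I_k)$ with $k\ge n$, a posterior $q_x=\mathcal N(\mu(x),\operatorname{diag}\sigma(x)^2)$, and a decoder $g$. The maps $\mu,\sigma,g$ are arbitrary Borel functions. For $z\sim q_x$, put
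$$\hat x=g(z),\qquad \bar x=E[\hat x\mid x],\qquad \breve x=g(\mu(x)).$$
The rate is $R=E\,D_{\rm KL}(q_x\|\mathcal N(0,I_k))$. The distortion splits exactly into the *bias* $B$ and the *noise* $V$:
$$D=E|x-\hat x|^2=B+V,\qquad B=E|x-\bar x|^2,\qquad V=E|\hat x-\bar x|^2 .$$
The ordinary objective is $D+\beta R$.

The transform loss is $D_T=E|x-\breve x|^2$, and the coding loss is $D_C=E|\breve x-\hat x|^2$. They equal $B$ and $V$ when $\breve x=\bar x$, as Rolínek et al. assume. The decomposed loss is
$$L_\lambda=\lambda D_T+D_C+\beta R,\qquad\lambda>0 .$$
NKS use $\lambda=1$ for images and tune $\lambda$ for anomaly detection.

## 3 Isometric embedding as a benchmark

The isometric solution of NKS adds noise of variance $\beta/2$ in each of $n$ orthonormal directions and has negligible transform loss. The value that they derive for its loss is
$$L_{\rm iso}=\beta\Bigl(h-\frac n2\log(\pi\beta)\Bigr).$$
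This is also the minimum over $D$ of $D+\beta R_{\rm Sh}(D)$, where
$$R_{\rm Sh}(D)=h-\frac n2\log\frac{2\pi eD}{n}$$
is Shannon's bound. We study two quantities relative to these benchmarks:
$$R^*(\Delta,b)=\inf\{R:\ D\le\Delta,\ V\le(1-b)\Delta\},\qquad
G_\beta=\frac{L_{\rm iso}-\inf L_\lambda}{\beta}.$$
The first is the least rate when a fraction $b$ of the distortion budget may not be spent on noise. The second is the number of nats by which the best VAE beats the isometric value under the decomposed loss.

## 4 Understanding of the exchange between noise and bias

First, we rewrite the decomposed loss in terms of $B$ and $V$. Second, we derive the exchange rate and the transition. Lastly, we draw consequences for the choice of loss.

### 4.1 Mapping the decomposed loss to a discount on bias

For $s\ge0$, put $\theta=s/(1+s)$ and
$$F_s=\frac{B}{1+s}+V+\beta R=(1-\theta)D+\theta V+\beta R .$$

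**Lemma 1. Discount on bias:**
Let $s=1/\lambda$ and $x^*=(\lambda x+\bar x)/(1+\lambda)$. Every VAE with finite distortion satisfies
$$L_\lambda=F_s+(1+\lambda)E|\breve x-x^*|^2. \tag{1}$$
Moreover, $\inf L_\lambda=\inf F_s$. The left infimum is unchanged if $\mu,\sigma,g$ are required to be smooth.

**Proof:** Write $D_C=E|\breve x-\bar x|^2+V$ and complete the square in $\breve x$. This gives Eq. 1 and $\inf L_\lambda\ge\inf F_s$. Appendix A.1 proves the reverse inequality. The reason is that $\breve x$ is computed from the noiseless $\mu(x)$, whose fine details cost almost no rate. ∎

Now put $b=B/D$ and $u=2(1-\theta b)D/(n\beta)$. Direct substitution gives
$$\frac{F_s-L_{\rm iso}}\beta=\bigl[R-R_{\rm Sh}(D)\bigr]+\frac n2\log(1-\theta b)+\frac n2(u-1-\log u). \tag{2}$$
The last term is nonnegative, and the middle term rewards bias. It remains to find how large the first term must be for a given $b$.

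### 4.2 Theoretical derivation of the exchange rate

For a finite measure $\nu\ne0$ on $\mathbb R^m$, define
$$r(a)=(\pi\beta)^{-n/2}\int e^{-|y-a|^2/\beta}\,\nu(dy),\qquad
\Phi_s(x)=\max_a\Bigl\{\log r(a)-\frac{|x-a|^2}{s\beta}\Bigr\},$$
with $\Phi_0=\log r$. We will repeatedly use
$$|y-a|^2+\frac{|x-a|^2}s\ge\frac{|x-y|^2}{1+s}. \tag{3}$$

**Lemma 2. Dual bound:**
Take any stochastic encoder, prior and decoder, and let $\nu$ be the law of $g(z)$ under the prior. Then
$$(L_{\rm iso}-F_s)/\beta\le E[\Phi_s(x)-\log p(x)].$$

**Proof:** For each $x$ and $a$, the Gibbs variational inequality gives
$$D_{\rm KL}(q_x\|\text{prior})+\frac{E[\,|\hat x-a|^2\mid x]}\beta\ge-\log r(a)-\frac n2\log(\pi\beta).$$
Add $|x-a|^2/(s\beta)$ to both sides, take $a=x^*$, and average over $x$. The left side becomes $F_s/\beta$. The right side is at least $-E\Phi_s-\frac n2\log(\pi\beta)$. For $s=0$, take $a=x$. ∎

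When $m=n$, Eq. 3 and Jensen's inequality bound the right side of Lemma 2 by $\frac n2\log(1+s)$. That bound would allow bias at no cost. The next two lemmas gain a factor $\sqrt n$ inside the logarithm.

**Lemma 3. Level crossings along rays:**
Let $\Psi:\mathbb R^n\to\mathbb R$ be such that $\Psi(x)+|x|^2/(2v)$ is convex. Then, for every $y$,
$$\int_{\{\Psi>0\}}\langle y-x,\nabla\Psi(x)\rangle_+\,e^{-\Psi(x)}\varphi_v(x-y)\,dx\le2\sqrt n .$$

**Proof:** We may take $y=0$ and $v=1$. Let $f(\rho)$ be the restriction of $\Psi$ to a ray from the origin, and put $H=(-f')_+e^{-f}1_{\{f>0\}}$. Let $\omega(\rho)$ be $\rho$ times the density of $|\xi|$, where $\xi\sim\mathcal N(0,I_n)$. By polar coordinates, it suffices to prove $\int H\omega\le2\sqrt n$.

Consider an interval of length $l$ with right endpoint $c$. There the function $\tilde f=f+(\rho-c)^2/2$ is convex, and
$$\tilde f-l^2/2\le f\le\tilde f,\qquad -f'\le-\tilde f'.$$
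The set where $\tilde f'<0$ is a single interval. Substituting $t=\tilde f$ on it shows that the integral of $H$ is at most
$$\int_0^\infty\min(1,e^{l^2/2-t})\,dt=1+l^2/2.$$
Cutting the interval into $\lceil l/\sqrt2\rceil$ equal parts turns this into the bound $1+\sqrt2\,l$.

The superlevel sets of $\omega$ are intervals. Integrating over their levels gives
$$\int H\omega\le\max\omega+\sqrt2\int\omega\le\sqrt{n/\pi}+\sqrt{2n}<2\sqrt n .$$
Here $\int\omega=E|\xi|\le\sqrt n$, and Stirling's inequality bounds $\max\omega=2(n/2e)^{n/2}/\Gamma(n/2)$. ∎

**Lemma 4. Maximal inequality for Gaussian mixtures:**
Let $m=n$, $\ell\in\mathbb R$, and $|\nu|=\nu(\mathbb R^n)$.

(i) Let $\beta=2$, let $w$ be a positive log-concave $C^1$ function, and put $\Psi_s=\Phi_s-\log w$. Then $\partial_s\Phi_s=\frac12|\nabla\Phi_s|^2$ almost everywhere, and for $s>0$,
$$\int_{\{\Psi_s>\ell\}}\langle\nabla\Phi_s,\nabla\Psi_s\rangle_+\,w\,dx\le2\sqrt n\,(1+s)^{n/2-1}e^{-\ell}|\nu|. \tag{4}$$

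(ii) For all $\beta>0$ and $s\ge0$,
$$\int(\Phi_s-\ell)_+\,dx\le A_s\,e^{-\ell}|\nu|,\qquad A_s=\frac1e+\frac{2}{\sqrt n}\bigl((1+s)^{n/2}-1\bigr). \tag{5}$$

**Proof:** (i) The function $\log r$ is smooth and bounded above. Hence the maximizers $a$ are locally bounded, $\Phi_s(x)$ is locally Lipschitz in $(x,s)$ for $s>0$, and $\Phi_s\to\Phi_0$ as $s\downarrow0$.

Since $\log r(a)+|a|^2/2$ is convex, $\log r$ is a supremum of paraboloids $c-|a-y|^2/2$. So $\Phi_s$ is a supremum of paraboloids $c-|x-y|^2/(2(1+s))$. As $-\log w$ is convex, $\Psi_s$ satisfies the hypothesis of Lemma 3 with $v=1+s$.

At a point of differentiability, any maximizer $a$ satisfies
$$\nabla\Phi_s(x)=\frac{a-x}s=\nabla\log r(a),\qquad \partial_s\Phi_s(x)=\frac{|a-x|^2}{2s^2}.$$
This gives the differential equation.

Define the probability measure $\kappa(dy)=\varphi_1(y-a)\nu(dy)/r(a)$. Its mean is $a+\nabla\log r(a)$. Together with Eq. 3, this gives
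$$\int(y-x)\,\kappa(dy)=(1+s)\nabla\Phi_s(x),\qquad
e^{\Phi_s(x)}\kappa(dy)\le(1+s)^{n/2}\varphi_{1+s}(x-y)\,\nu(dy).$$
Since $w=e^{-\Psi_s}e^{\Phi_s}$, we obtain
$$w\langle\nabla\Phi_s,\nabla\Psi_s\rangle_+\le(1+s)^{n/2-1}\int\langle y-x,\nabla\Psi_s\rangle_+\,e^{-\Psi_s}\varphi_{1+s}(x-y)\,\nu(dy).$$
Integrate over $\{\Psi_s>\ell\}$ and apply Lemma 3 to $\Psi_s-\ell$.

(ii) By scaling, assume $\beta=2$. Since $t_+\le e^{t-1}$, we have $\int(\Phi_0-\ell)_+\le e^{-\ell-1}|\nu|$. For almost every $x$,
$$(\Phi_s-\ell)_+=(\Phi_0-\ell)_++\frac12\int_0^s|\nabla\Phi_t|^2\,1_{\{\Phi_t>\ell\}}\,dt .$$
Integrate in $x$ and use Eq. 4 with $w=1$. ∎

**Lemma 5. Lower bound on a manifold:**
For manifold data and fixed $s\ge0$,
$$(L_{\rm iso}-F_s)/\beta\le\log(eA_s)+o(1)\qquad(\beta\to0),$$
uniformly over all stochastic encoders, priors and decoders.

**Proof:** Appendix A.2 gives the proof. It applies Eq. 5 on small pieces where the manifold is nearly flat and $p$ is nearly constant. ∎

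The next lemma supplies matching models. Put $d=n-1$ and
$$c_n=\min\Bigl\{\frac d2\log\frac{\pi e}6,\ \frac12\log(\pi n)\Bigr\}.$$

**Lemma 6. Quantization inside a VAE:**
Take manifold data and fix $t\in[0,1]$ and $v>0$. There are VAEs indexed by $\varepsilon\to0$ such that
$$V\le(n-td+o(1))\varepsilon^2,\qquad D\le(n-td+tdv+o(1))\varepsilon^2,$$
$$R\le h-\frac n2\log(2\pi e\varepsilon^2)+t\Bigl(c_n-\frac d2\log v\Bigr)+o(1).$$
For $t=0$ they have $D_T=0$. For $t=1$ they use only one latent coordinate.

**Proof:** Appendix A.3 gives the construction. A fraction $1-t$ of the data is coded by scaled, nearly isometric charts. On the rest, $d$ directions are quantized, and one latent coordinate runs along the resulting parallel segments. ∎

**Theorem 1. Exchange rate between noise and bias:**
For manifold data and fixed $b\in[0,1-1/n]$, as $\Delta\to0$,
$$\frac b2\log n-2-o(1)\ \le\ R^*(\Delta,b)-R_{\rm Sh}(\Delta)\ \le\ \frac b2\log n+1+o(1).$$
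The lower bound holds uniformly in $b\in[0,1]$, and for arbitrary stochastic encoders and priors.

**Proof:** Put $\beta=2\Delta/n$. A feasible model has $F_s\le(1-\theta b)\Delta+\beta R$. Lemma 5 therefore gives, for each fixed $s\ge0$,
$$R-R_{\rm Sh}(\Delta)\ge\frac{n\theta b}2-\log(eA_s)-o(1). \tag{6}$$
Choose $1+s=n^{1/n}$. Then $eA_s\le1+2e$, and
$$\frac{n\theta}2\ge\frac{\log n}2-\frac{(\log n)^2}{4n}\ge\frac{\log n}2-e^{-2}.$$
The lower bound follows from $e^{-2}+\log(1+2e)<2$.

For the upper bound, use Lemma 6 with $v=1$, $t=bn/d$, and $\varepsilon^2=(1-o(1))\Delta/n$ chosen so that both constraints hold. Since $t\le\min(1,b+1/n)$,
$$tc_n\le\frac b2\log n+\frac{\log n}{2n}+\frac12\log\pi<\frac b2\log n+1 .\qquad∎$$

**Theorem 2. Phase transition of the decomposed loss:**
Take manifold data, fix $\lambda>0$, and put
$$K=\frac{(1+1/\lambda)^{n/2}}{\sqrt n},\qquad G_0=\Bigl(\frac{n-1}2\log(1+1/\lambda)-c_n\Bigr)_+ .$$

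(i) As $\beta\to0$,
$$G_0-o(1)\le G_\beta\le\log(1+2eK)+o(1).$$
For $\lambda\ge1$, every limit point of $G_\beta$ therefore lies between $(\log K)_+-1$ and $(\log K)_++2$.

(ii) Let $\lambda\ge1$, $K\ne1$ and $\eta\ge0$. Every family of VAEs with $L_\lambda\le\inf L_\lambda+\eta\beta$ satisfies
$$\limsup_{\beta\to0}\Bigl|\frac BD-1_{\{K>1\}}\Bigr|\le\frac{3+\eta}{|\log K|}.$$

**Proof:** (i) By Lemma 1, we may minimize $F_s$ with $s=1/\lambda$. Lemma 5 gives the upper bound.

For the lower bound, use Lemma 6 with $\varepsilon^2=\beta/2$. The choice $t=0$ gives $G_\beta\ge-o(1)$. The choice $t=1$, $v=1+s$ gives $(1-\theta)D+\theta V\le(n+o(1))\varepsilon^2$, and hence
$$G_\beta\ge\frac d2\log(1+s)-c_n-o(1).$$
For $s\le1$, the right side is at least $\log K-\frac12\log(2\pi)-o(1)$. Finally, $\frac12\log(2\pi)<1$ and $\log(1+2e)<2$.

(ii) We have $D\le(1+s)F_s\to0$. Apply the lower bound of Theorem 1 with the model's own values $\Delta=D$ and $b=B/D$. By concavity, $\log(1-\theta b)\ge-b\log(1+s)$. Eq. 2 then gives
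$$(F_s-L_{\rm iso})/\beta\ge-b\log K-2-o(1).$$
By (i) and $F_s\le L_\lambda$, the left side is at most $-(\log K)_++1+\eta+o(1)$. The claim follows because
$$(\log K)_+-b\log K=|\log K|\cdot|b-1_{\{K>1\}}|.\qquad∎$$

**Remark 1:** Let $\lambda=cn/\log n$ with $c$ fixed, and let $n\to\infty$ after $\beta\to0$. Then $\log K=\frac12(1/c-1)\log n+o(1)$.

- For $c>1$, the total gain over the isometric solution tends to 0, and $B/D\to0$.
- For $c<1$, the gain tends to infinity, and $B/D\to1$.

The last theorem removes the limit $\beta\to0$ for Gaussian data.

**Theorem 3. Fixed distortion and the Wiener fraction:**
Take Gaussian data, fix $\tau\in(0,1)$, and let $n\to\infty$.

(i) For fixed $b\in[0,1)$,
$$R^*(n\tau,b)=\frac n2\log\frac1\tau+\frac{(b-\tau)_+}{2(1-\tau)}\log n+O(\log\log n).$$

(ii) For $\beta=2\tau$ and $\lambda=cn/\log n$ with fixed $c>0$,
$$G_\beta=\frac12\max\Bigl\{\frac\tau c,\ \frac1c-1\Bigr\}\log n+O(\log\log n).$$
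VAEs with $L_\lambda\le\inf L_\lambda+o(\log n)$ have $B/D\to\tau$ if $c>1-\tau$, and $B/D\to1$ if $c<1-\tau$.

**Proof:** Appendix A.4 gives the proof. It uses Eq. 4 with $w=p$ and a level $\ell$ that rises with $s$. ∎

**Remark 2:** The number $\tau=\beta/2$ is the bias fraction of the Wiener filter. To first order, it is the ratio in Lemma 3 of NKS. Their linear estimate thus marks the largest bias fraction that has no $\log n$ price, even among nonlinear models.

### 4.3 Quantitative consequences for the choice of loss

**Proposition 1. The transform loss need not become negligible:**
Take manifold data, fixed $\lambda>0$, and VAEs with $L_\lambda\le\inf L_\lambda+o(\beta)$ as $\beta\to0$. Then $b=B/D$ satisfies
$$b\ge(1+\lambda)(1-e^{-2G_0/n})-o(1),\qquad
\frac{D_T}{D_C}=\frac{b}{\lambda^2b+(1+\lambda)^2(1-b)}+o(1).$$
If $\lambda<6/(\pi e-6)=2.36\ldots$, then $G_0>0$ for every $n\ge2$. For $\lambda=1$, we have $G_0>0.17(n-1)$.

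**Proof:** Eq. 6 with $s=0$ gives $R\ge R_{\rm Sh}(D)-o(1)$. The left side of Eq. 2 is at most $-G_0+o(1)$. Hence $\frac n2\log(1-\theta b)\le-G_0+o(1)$, where $\theta=1/(1+\lambda)$. This is the first claim.

Eq. 2 also keeps $u$ away from $0$ and $\infty$, so $D$ has order $\beta$. Lemma 1 gives $E|\breve x-x^*|^2=o(\beta)$. Therefore
$$D_T=\theta^2B+o(\beta),\qquad D_C=(1-\theta)^2B+V+o(\beta),$$
which yields the ratio. The statements about $G_0$ follow from $c_n\le\frac d2\log(\pi e/6)$. ∎

**Proposition 2. The unsquared norm restores the isometric value:**
Take manifold data and fixed $\lambda>0$. The infimum of $\lambda E|x-\breve x|+D_C+\beta R$ is $L_{\rm iso}+o(\beta)$ as $\beta\to0$.

**Proof:** Lemma 6 with $t=0$ gives the upper bound. For the lower bound, fix $s>0$. At each $x$, the penalty $\lambda|x-\breve x|$ is at least $|x-\breve x|^2/s$ or at least $\lambda^2s$.

Repeat the proof of Lemma 2 with $a=\breve x$. Its conclusion holds for the present loss after $e^{\Phi_s}$ is increased by $(\pi\beta)^{-n/2}e^{-\lambda^2s/\beta}$. This term tends to 0, so it can be added to $\zeta$ in Appendix A.2. The gain is therefore at most $\log(eA_s)+o(1)$. Let $s\to0$. ∎

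## 5 Evaluation of the bounds

The table evaluates Theorem 2 and Proposition 1 in the limit $\beta\to0$. The entries come from the formulas, and no networks were trained. The isometric solution has the value 0 in each of the first three rows.

| | $n=3$ | $n=32$ | $n=256$ |
|---|---|---|---|
| Gain in nats at $\lambda=1$, at least | 0.34 | 8.43 | 85.0 |
| $B/D$ at $\lambda=1$, at least | 0.40 | 0.81 | 0.97 |
| $D_T/D_C$ at $\lambda=1$, at least | 0.14 | 0.53 | 0.89 |
| Weight $\lambda$ at which $K=1$ | 2.26 | 8.74 | 45.7 |

## 6 Relation with previous studies

The two ends of Theorem 1 are classical for densities on $\mathbb R^n$. The case $b=0$ is Shannon's bound. The case $b=1$ is entropy-constrained quantization, studied by Gish & Pierce (1968) and Zador (1982). For that case, Koch & Vazquez-Vilar (2015) prove an excess rate of at least $\frac12\log(\pi n)-1+o(1)$, whose constant is better than ours. Logarithmic redundancies of block codes appear in Zhang et al. (1997) and Kostina (2017). These results concern codes that partition the input space. The lower bound of Theorem 1 needs no partition, and assumes only a bound on the conditional variance of the reconstruction.

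Other constraints on the reconstruction have also been studied. Derpich et al. (2008) require the error to be uncorrelated with the source, and Saldi et al. (2013) prescribe the output law. The closest constraint is that of Lapidoth et al. (2013), whose encoder must be able to estimate the decoder's output. They determine first-order rates with side information, whereas the effect found here is of order $\log n$.

Several of our tools are borrowed. Lemma 2 adapts the dual form of the rate-distortion function (Csiszár, 1974). Differentiating a functional along the Hopf–Lax flow is the method of Bobkov, Gentil & Ledoux (2001). Eldan & Lee (2014) showed that semiconvexity of a log-density improves Markov's inequality, and Lemmas 3 and 4 use the same principle. The constructions combine Zador's cubes and random codebooks, the folded curves of Shannon (1949), the spherical codes of Sakrison (1968), and quantile maps as in Dai & Wipf (2019).

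Finally, NKS measured better isometricity on CelebA with the decomposed loss. Our results do not contradict this, because their experiment uses SSIM, a fixed architecture and gradient training. For the squared error, small $\beta$ and $\lambda=1$, our results show that such an improvement cannot be explained by global minimization of the objective. In anomaly detection, NKS selected the unsquared transform loss for three of four datasets. Proposition 2 shows that this choice changes the limiting optimum.

## 7 Conclusion

For the squared error at small distortion, a VAE can convert a fraction $b\le1-1/n$ of its distortion from noise to bias at a price of $\frac b2\log n$ nats, up to an absolute constant. The decomposed loss pays about $nb/(2\lambda)$ nats for this conversion when $\lambda$ is large. The two amounts balance at $\lambda\approx n/\log n$, where the optimum passes from noisy to almost deterministic reconstruction.

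Above the threshold, we have shown that the isometric value is optimal within $\log(1+2eK)$ nats. We have not shown that it is exactly optimal for any finite $n$ and $\lambda$. Whether gradient training reaches the deterministic phase also remains open.

## A Derivations and proofs in Section 4

### A.1 Proof of Lemma 1: Equality of the infima

Take a VAE with $F_s<\infty$. Projecting $g$ onto a large ball changes $F_s$ arbitrarily little, by dominated convergence. So assume that $g$ is bounded. The function
$$f(x;\mu,\sigma,a)=\lambda|x-a|^2+E_\xi|a-g(\mu+\sigma\odot\xi)|^2+\beta D_{\rm KL}\bigl(\mathcal N(\mu,\operatorname{diag}\sigma^2)\,\|\,\mathcal N(0,I_k)\bigr)$$
is then continuous in $(\mu,\sigma,a)$, because Gaussians vary continuously in total variation. The choice $(\mu(x),\sigma(x),x^*)$ shows that $E\inf f\le F_s$.

Choose a dense sequence $(\mu_i,\sigma_i,a_i)$ with distinct $\mu_i$. By dominated convergence,
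$$E\min_{i\le N}f(x;\mu_i,\sigma_i,a_i)\to E\inf f\qquad(N\to\infty).$$
Fix a large $N$, and let the encoder output the pair $(\mu_i,\sigma_i)$ of a minimizing index.

Replace $g$ by a bounded smooth function that is close to it in $L^2$ under each of these $N$ Gaussians. Using bumps of small support, also make it equal to $a_i$ at $\mu_i$. Then $L_\lambda$ is arbitrarily close to the displayed expectation.

Finally, approximate the finitely valued map $(\mu,\log\sigma)$ almost surely by uniformly bounded smooth maps. The loss converges by dominated convergence. ∎

### A.2 Proof of Lemma 5: Localization

Fix $\delta>0$. By a countable partition and inner regularity, there are finitely many disjoint compact sets $S_i$ of total probability at least $1-\delta$ with the following properties.

- On $S_i$, we have $e^{-\delta}p_i\le p\le p_i$ for a constant $p_i>0$.
- An orthogonal projection $P_i$ onto an $n$-plane is injective on $S_i$, with Jacobian at least $e^{-\delta}$.

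Choose $\rho>0$ such that the $\rho$-neighbourhoods $O_i\subset\mathbb R^m$ of the sets $S_i$ are disjoint. Let $\Phi^i_s$ be the function on the $n$-plane built from the image of $\nu|_{O_i}$ under $P_i$. Set it to $-\infty$ if this measure vanishes.

Split the integral defining $r$ into $O_i$ and its complement. On $O_i$, use that $P_i$ does not increase distances. On the complement, use Eq. 3. For $x\in S_i$, this gives
$$e^{\Phi_s(x)}\le e^{\Phi^i_s(P_ix)}+\zeta,\qquad \zeta=(\pi\beta)^{-n/2}e^{-\rho^2/((1+s)\beta)}\to0 .$$
Put $\ell=\log A_s$. Since $\log(y+y')\le(\log y)_++y'$ for $y,y'\ge0$, we have on $S_i$
$$\Phi_s(x)-\log p(x)\le\delta+\ell+\bigl(\Phi^i_s(P_ix)-\ell-\log p_i\bigr)_++\zeta e^{-\ell}/p_i .$$
By Eq. 5, the integral of the positive part against $p$ over $S_i$ is at most
$$p_ie^\delta\cdot A_se^{-\ell}p_i^{-1}\nu(O_i)=e^\delta\nu(O_i).$$
These terms sum to at most $e^\delta$.

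Let $\delta_0\le\delta$ be the probability of the remaining set. The support of $p$ meets every ball of radius $t$ in volume $O(t^n)$. Eq. 3 therefore gives $\int_{\operatorname{supp}p}e^{\Phi_s}\le C$, independently of $\beta$ and $\nu$. By Jensen's inequality, the remaining set contributes at most $\delta_0\log(C/\delta_0)$. Thus
$$\limsup_{\beta\to0}\,\sup_\nu E[\Phi_s-\log p]\le(1-\delta_0)(\delta+\ell)+e^\delta+\delta_0\log(C/\delta_0),$$
where $\nu$ ranges over probability measures. As $\delta\to0$, the right side tends to $\log(eA_s)$. Lemma 2 completes the proof. ∎

### A.3 Proof of Lemma 6: Construction for manifold data

Fix $\delta>0$. We prove the bounds with errors $O(\delta)+o(1)$. Letting $\delta\to0$ sufficiently slowly then gives the lemma.

**Pieces.** Partition the support of $p$ into finitely many Borel sets, each relatively compact in a $(1+\delta)$-bi-Lipschitz chart $x=\psi(u)$. Cut each set by a fine dyadic grid in its chart. This gives pieces with probabilities $m_i\in(0,\delta]$.

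Let $C_i$ be the dyadic cube of piece $i$, enlarged about its centre by the factor $1+\delta$. The densities in the charts are bounded, and their dyadic averages converge almost everywhere. So for a sufficiently fine grid, each $C_i$ lies in its chart and
$$\sum_im_i\log(|C_i|/m_i)\le h+O(\delta). \tag{7}$$
Choose disjoint compact intervals $I_i$ of standard Gaussian measure $e^{-\delta}m_i$, and a compact interval $I'$ of Gaussian measure $e^{-\delta}$.

Mark pieces of total probability within $\delta$ of $t$ for quantization. Mark none if $t=0$ and all if $t=1$. Below, write $C_i=[0,a]^n$. Unused latent coordinates keep their prior, and $g=0$ wherever it is not specified. The rate of one latent coordinate is
$$-\log\bigl(\sigma\varphi_1(\mu)\bigr)-\tfrac12\log(2\pi e)+\sigma^2/2. \tag{8}$$

**Unmarked pieces.** Let $T_1:[0,a]\to I_i$ and $T_j:[0,a]\to I'$, for $2\le j\le n$, be the increasing bijections with $\varphi_1(T_j)T_j'$ constant. Put
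$$\mu_j=T_j(u_j),\qquad\sigma_j=\varepsilon T_j'(u_j),\qquad g(z)=\psi(T_1^{-1}z_1,\dots,T_n^{-1}z_n).$$
Then $\breve x=x$. By Eq. 8, the rate is
$$\log(|C_i|/m_i)-\frac n2\log(2\pi e\varepsilon^2)+n\delta+o(1).$$

**Codebooks.** On a marked piece, write $u=(u_1,u')$. There are $N$ points $y_0,\dots,y_{N-1}\in[0,a]^d$ that quantize $u'$ with mean squared error at most $(dv+o(1))\varepsilon^2$, where
$$\log N\le\log a^d-\frac d2\log(2\pi ev\varepsilon^2)+c_n+o(1). \tag{9}$$
A randomly shifted cubic grid of step $\sqrt{12v}\,\varepsilon$ gives the first expression in $c_n$. This is the smaller one when $d=1$.

For $d\ge2$, take $N$ independent uniform points, and let $\Omega_d$ be the volume of the unit ball. The data stay a fixed distance from the boundary of the cube. Up to that distance, the quantization error exceeds $\rho$ with probability at most $\exp(-N\Omega_d\rho^d/a^d)$. Its mean square is therefore at most
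$$(1+o(1))\,\Gamma(1+2/d)\bigl(a^d/(N\Omega_d)\bigr)^{2/d}.$$
Here $\Gamma(1+2/d)\le1$. So Eq. 9 holds with the constant
$$\frac d2\log\frac{2\pi e}d-\log\Omega_d\le\frac12\log(\pi d)+\frac1{6d}\le\frac12\log(\pi n),$$
by Stirling's inequality. In both cases, averaging over the data yields a deterministic codebook.

**Marked pieces.** Let $T:[0,Na]\to I_i$ be the increasing bijection with $\varphi_1(T)T'$ constant. If $y_j$ is the codeword nearest to $u'$, put
$$\mu_1=T(ja+u_1),\qquad\sigma_1=\varepsilon T'(ja+u_1).$$
Decode $z_1=T(ja+\hat u_1)$, with $0\le\hat u_1<a$, as $\psi(\hat u_1,y_j)$. By Eqs. 8 and 9, the rate is at most
$$\log(|C_i|/m_i)-\frac n2\log(2\pi e\varepsilon^2)+c_n-\frac d2\log v+\delta+o(1).$$
Summing over all pieces with Eq. 7 gives the bound on $R$.

**Distortion.** Write $z=\mu+\sigma\odot\xi$. For $|\xi|\le\varepsilon^{-1/2}$, Taylor's formula shows that each continuously coded coordinate is decoded as $u_j+\varepsilon\xi_j+O(\varepsilon^2\xi_j^2)$. This is uniform in $N$, since $\sigma_1=O(\varepsilon/N)$ and $(T^{-1})''=O(N)$.

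The margin in $C_i$ then ensures that the piece and the codeword are decoded correctly for small $\varepsilon$. The complementary event has probability $o(\varepsilon^2)$, and $g$ is bounded.

Up to a factor $(1+\delta)^2+o(1)$, an unmarked piece therefore has distortion and noise at most $n\varepsilon^2$. A marked piece has distortion at most $(1+dv)\varepsilon^2$. Its noise is at most $\varepsilon^2$, by comparison of $\hat x$ with $\psi(u_1,y_j)$. Summing gives the bounds on $D$ and $V$. ∎

### A.4 Proof of Theorem 3: Gaussian data

Constants may depend on $\tau$, $b$ and $c$. With $\beta=2\tau$, we have $L_{\rm iso}/\beta=\frac n2+\frac n2\log(1/\tau)$.

**Lower bound on the loss.** Rescale so that $\beta=2$. Then $p=\mathcal N(0,I/\tau)$, and $|\nabla\log p|^2$ has the law of $\tau\chi^2_n$. Put $\Psi_t=\Phi_t-\log p$ and $\ell_t=\ell+tn\tau/2$. Since $|y|^2-|y'|^2\le2\langle y,y-y'\rangle$, almost everywhere
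$$\partial_t(\Psi_t-\ell_t)_+\le\langle\nabla\Phi_t,\nabla\Psi_t\rangle_+1_{\{\Psi_t>\ell_t\}}+\tfrac12\bigl(|\nabla\log p|^2-n\tau\bigr)_+ .$$
The last term has expectation at most $\sqrt n$. Also, $E(\Psi_0-\ell)_+\le e^{-\ell-1}$. Eq. 4 with $w=p$ therefore gives
$$E(\Psi_s-\ell_s)_+\le e^{-\ell}\Bigl(\frac1e+2\sqrt n\int_0^se^{tn(1-\tau)/2}dt\Bigr)+s\sqrt n .$$
Choose $e^\ell$ equal to the expression in parentheses. Lemma 2 yields
$$\frac{L_{\rm iso}-F_s}\beta\le\frac{sn\tau}2+\log\Bigl(1+\frac{4e\cdot e^{sn(1-\tau)/2}}{(1-\tau)\sqrt n}\Bigr)+s\sqrt n . \tag{10}$$

**Construction.** Return to the original scale. We show that for each $t\in[0,1]$ there is a VAE with
$$D\le n\tau+O(1),\qquad V\le(1-t)n\tau(1-\tau)+O(1),$$
$$R\le\frac n2\log\frac1\tau+\frac t2\log n+O(\log\log n), \tag{11}$$
uniformly in $t$ and locally uniformly in $\tau$.

Write $x=(x_1,x')$ with $x'\in\mathbb R^d$. A spherical cap of angle $\alpha\le\pi/2$ projects onto a disc of radius $\sin\alpha$. Its normalized measure is thus at least
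$$\frac{\Omega_{d-1}\sin^{d-1}\alpha}{d\,\Omega_d}\ge\frac{\sin^{d-1}\alpha}{3\sqrt d}.$$
Take $N=\lceil3\sqrt d\,\tau^{-(d-1)/2}\rceil$ independent uniform directions. Let $\Theta$ be the least angle between $x'$ and one of them, and put $\alpha_0=\arcsin\sqrt\tau$. For $\alpha_0\le\alpha\le\pi/2$, concavity of the sine gives a constant $c'>0$ with
$$P(\Theta>\alpha)\le\exp\bigl(-(\sin\alpha/\sqrt\tau)^{d-1}\bigr)\le e^{-c'(d-1)(\alpha-\alpha_0)}.$$
Hence $E(\Theta-\alpha_0)_+=O(1/n)$. Some choice of directions therefore has $E\cos\Theta\ge\sqrt{1-\tau}-O(1/n)$.

Scale these directions to codewords $y_1,\dots,y_N$ of length $\sqrt{d(1-\tau)}$. The norm $|x'|$ is independent of $\Theta$, and $E|x'|=\sqrt d\,(1-O(1/n))$. So the nearest codeword has mean squared error at most $d\tau+O(1)$.

Put $I_0=[-1,0)$ and $I_j=[(j-1)/N,j/N)$. Choose an event of probability $t$ that depends only on $x_1$.

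- On this event, let $j$ be the index of the nearest codeword, and let $z'=(z_2,\dots,z_n)$ keep its prior.
- Otherwise, let $j=0$ and $z'\sim\mathcal N(\sqrt{1-\tau}\,x',\tau I)$. This has mean rate $\frac d2\log(1/\tau)$.

In both cases, let $\mu_1$ be the midpoint of $I_j$ and $\sigma_1=|I_j|/(4\sqrt{\log n})$. This costs $\log(1/|I_j|)+O(\log\log n)$. The decoder outputs $(0,y_j)$ if $z_1\in I_j$ with $j\ge1$, and $(0,\sqrt{1-\tau}\,z')$ otherwise.

The event that $z_1$ leaves its interval has probability at most $2n^{-2}$ and is independent of $(x,z')$. It contributes $O(1/n)$ to $D$ and $V$. Apart from this event, the second case has distortion $d\tau$ and noise $d\tau(1-\tau)$ in $x'$, and the first case has no noise. Discarding $x_1$ adds 1 to $D$. This proves Eq. 11.

**Part (i).** A feasible model has $F_s/\beta\le\frac n2(1-\theta b)+R$. Apply Eq. 10 with $s=\log n/(n(1-\tau))$, for which $n\theta=ns+o(1)$. This gives
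$$R\ge\frac n2\log\frac1\tau+\frac{b-\tau}{2(1-\tau)}\log n-O(1).$$
For $b\le\tau$, use Shannon's bound $R\ge\frac n2\log(1/\tau)$ instead.

For the upper bound, use Eq. 11 with $\tau-C/n$ in place of $\tau$ and with $t=(b-\tau)_+/(1-\tau)+C'/n$. Both constraints hold once $C$ and then $C'$ are large enough.

**Part (ii).** Put $s=\log n/(cn)$ and $\gamma(y)=\max(\tau y,y-1)$. By Lemma 1 and Eq. 10,
$$G_\beta\le\tfrac12\gamma(1/c)\log n+O(1).$$
By Lemma 1 and Eq. 11,
$$G_\beta\ge\frac{n\theta}2\bigl(1-(1-t)(1-\tau)\bigr)-\frac t2\log n-O(\log\log n).$$
The choices $t=0$ and $t=1$ give the stated formula.

Now take models within $o(\log n)$ of the infimum. Eq. 2 and $R\ge R_{\rm Sh}(D)$ give $u\to1$, so $D/(n\tau)\to1$.

For fixed $y>0$, let $s'=y\log n/n$ and $\theta'=s'/(1+s')$. Apply Eq. 10 to $F_{s'}=F_s-(\theta'-\theta)B$ and divide by $\frac12\log n$. We obtain
$$\gamma(1/c)+(y-1/c)\,\frac BD\le\gamma(y)+o(1).$$
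Every limit point of $B/D$ is therefore a subgradient of $\gamma$ at $1/c$. This subgradient is $\tau$ for $c>1-\tau$, and it is $1$ for $c<1-\tau$. ∎
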